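\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{When Shortest Predicted Sojourn Time Is Optimal: Sharp Thresholds for Exponential Rewards under Bernoulli Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete-time preemptive single server queue with known job sizes, in which a job with sojourn time $W$ earns $f(W)$. Shree, Mandal, Chatterjee and Jagannathan proposed the shortest predicted sojourn time (SPST) discipline and left its optimality open. We prove that SPST is optimal among all causal disciplines whenever $f$ decays faster than an explicit rate, set by the probability of a pause in the arrivals. For $f(W)=e^{-\kappa W}$ and stable Bernoulli arrivals, we determine exactly when SPST is optimal, for every size distribution whose support is not a pair $\{1,s\}$. In particular, with equal-sized jobs at load $\rho$, it is optimal for every size if and only if $\kappa\ge\ln[(1+\rho)(1+e^{-\rho})]$. For small $\kappa$, an index rule that extends SPST earns within $O(\kappa\ln(1/\kappa))$ per unit of work of the best schedule in hindsight, on every arrival sequence. No causal discipline guarantees a smaller order.
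\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{erving} the job with the shortest remaining processing time (SRPT) minimizes the sum of the sojourn times on every arrival sequence \cite{Schrage}. This settles single server scheduling when the value of a job falls linearly with its delay. In several applications it falls nonlinearly.
\begin{enumerate}
\item Quantum communication: A buffered qubit decoheres. In the erasure model of \cite{Qubits}, the capacity is proportional to $\E[e^{-\kappa W}]$, so the best capacity is the value of a scheduling problem.
\item Web services: A user may give up without the server noticing. The chance that a response is still wanted has been modeled as an exponential function of its sojourn time \cite{Dalal}.
\end{enumerate}
This paper gives an exactly optimal discipline for such rewards when they decay quickly and the arrivals are sufficiently random. It also gives an asymptotically optimal one for exponential rewards that decay slowly.

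\subsection{Related work and Motivation}
Our starting point is the work of Shree, Mandal, Chatterjee and Jagannathan \cite{Shree}, who posed the problem and introduced SPST. They proved that SPST earns at least as much as first come first serve (FCFS) for $\kappa\ge\ln2$, with equal job sizes and a particular two-point interarrival distribution. In their simulations with Bernoulli arrivals, SPST led all the disciplines tested for $\kappa\ge1$. They suggested that it might be optimal, and left the general problem open.

Exact results are available when the server does not see the job sizes. Among non-preemptive disciplines of this kind, last come first serve maximizes convex functions of the waiting time \cite{Vasicek}. Dalal and Jordan \cite{Dalal} give a greedy optimal policy for an M/M/1 queue with exponentially decaying rewards. With known sizes and no arrivals, Rothkopf's ratio rule is optimal for exponential rewards \cite{Rothkopf}. Greedy rules for the non-preemptive service of jobs with general decaying values have approximation guarantees \cite{Chan,Master}.

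The index theory of discounted queues \cite{Harrison,Whittle} discounts all rewards from a common time origin. Here each job is discounted from its own arrival, so that theory does not apply directly. Work on age-dependent costs has mostly treated convex costs, through heavy traffic limits \cite{VanMieghem}, a special two-class model \cite{LookAhead}, and tail asymptotics \cite{Boost}. The last of these uses Rothkopf's rule with a negative discount rate. Our cost $1-e^{-\kappa W}$ is concave. We know of no earlier exact optimality result for it with preemption, known sizes and continuing arrivals.

\subsection{Contributions}
Our main results compare SPST with every causal discipline.

First, SPST is optimal simultaneously for all rewards that decay faster than an explicit rate (Theorem \ref{thm:general}). The arrivals may be dependent, nonstationary or batched, provided that a pause has probability bounded away from zero after every history. The required decay is at least a factor of two per slot.

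Second, for exponential rewards and stable Bernoulli arrivals, we find the exact range of optimality (Theorems \ref{thm:threshold} and \ref{thm:equal}). The only exception is a size distribution with support $\{1,s\}$, where we obtain a sufficient condition. For equal sizes we give the optimal reward explicitly in this range. The least $\kappa$ that works for all equal sizes rises from $\ln2$ in light traffic to $\ln(2+2/e)\approx1.0064$ in heavy traffic. This agrees with both the analytical bound $\ln 2$ and the empirical value $1$ in \cite{Shree}.

Third, we treat small $\kappa$. Rothkopf's rule, applied to remaining sizes, coincides with SPST for $\kappa\ge\ln2$. On every arrival sequence it loses $O(\kappa\ln(1/\kappa))$ per unit of work, which is the best possible order (Theorem \ref{thm:path}). For Bernoulli arrivals and sizes with a finite third moment, its loss $\E[1-e^{-\kappa W}]$ is asymptotically optimal as $\kappa\to0$, uniformly over stable loads (Proposition \ref{prop:slow}).

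\subsection{Organization}
Section \ref{sec:model} sets up the model. Section \ref{sec:path} deals with arbitrary arrival sequences. Section \ref{sec:stoch} states the results for stochastic arrivals, and Section \ref{sec:proofs} proves the three theorems on SPST. The remaining proofs are in the Appendix.

\section{System Model}\label{sec:model}
Time is divided into slots $t=0,1,\ldots$. Job $i$ arrives at the start of slot $a_i$ and reveals its integer size $S_i\ge1$. In each slot the server gives one unit of service to at most one job, and preemption is free. A job whose last unit is served in slot $C_i-1$ has sojourn time $W_i=C_i-a_i$. It earns $f(W_i)$, where $f\ge0$ is non-increasing and $f(\infty)=0$. For exponential rewards we write $f(W)=q^W$ with $q=e^{-\kappa}$ and $\kappa>0$.

A discipline is \emph{causal} if it uses only the arrivals so far and, possibly, independent randomness. Let $\mathcal A(T)$ be the number of jobs that arrive before time $T$, and let $R_\pi(T)$ be their total reward under discipline $\pi$. For stochastic arrivals, we assume that the mean number of arrivals in each slot is at most some $\Lambda<\infty$, and that $\E\mathcal A(T)\to\infty$. The long-term average reward is
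\[
\bar r_\pi=\limsup_{T\to\infty}\frac{\E R_\pi(T)}{\E\mathcal A(T)}.
\]
In a stable regenerative system this is the almost sure average used in \cite{Shree}. A discipline is \emph{optimal} if it maximizes $\bar r_\pi$ over all causal disciplines.

\begin{definition}[State of a job]
A job with remaining size $x$ at time $t$ has predicted sojourn time $P=t-a_i+x$. Its state is $(P,x)$.
\end{definition}

\begin{definition}[SPST \cite{Shree}]
One job \emph{precedes} another if its state is lexicographically smaller, with identical states ordered by label. SPST serves the job that precedes all the others.
\end{definition}

Thus a tie in $P$ goes to the earlier arrival, as in \cite{Shree}. We use two observations throughout.
\begin{enumerate}[(i)]
\item A served job moves from $(P,x)$ to $(P,x-1)$, and a waiting job moves to $(P+1,x)$. Hence, under SPST, a job that precedes another does so until it completes.
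\item It is enough to consider work conserving disciplines. Indeed, one can simulate any discipline, and serve an arbitrary job whenever it idles or picks a job that has already completed. This delays no job. All work conserving disciplines have the same \emph{busy periods}, that is, maximal runs of busy slots.
\end{enumerate}

Our comparisons rest on one operation. Let jobs $A$ and $B$ be in states $(P,x)$ and $(P',y)$ at time $t$, and let a discipline serve one of them in slot $t$. Write $t+n-1+g_n$ for the $n$th slot that it gives to the pair from time $t$ on, so that
\[
0=g_1\le g_2\le\cdots\le g_{x+y}=:G\le\infty .
\]
The reward of filling these slots with $A$ first, minus that of filling them with $B$ first, is
\begin{equation}\label{eq:D}
D=f(P+g_x)+f(P'+x+G)-f(P'+g_y)-f(P+y+G).
\end{equation}
For exponential rewards this becomes
\begin{equation}\label{eq:Dexp}
q^{-P}D=q^{g_x}-q^{y+G}-q^{P'-P}\big(q^{g_y}-q^{x+G}\big).
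\end{equation}

\begin{definition}[Promotion]
To promote $A$ over $B$ is to simulate the discipline, but give the slots of the pair to $A$ until it completes and then to $B$.
\end{definition}

Promotion preserves causality and work conservation, and affects no other job.

\begin{lemma}\label{lem:exchange}
Promoting $A$ loses nothing if the last slot of the pair belonged to $B$, and gains at least $D$ otherwise. If $P=P'$ and $x\le y$, then $D\ge0$.
\end{lemma}
\begin{proof}
If the last slot belonged to $B$, then $B$ completes at the same time and $A$ completes no later. Otherwise the original reward is at most that of serving $B$ first. If $P=P'$ and $x\le y$, the first term of \eqref{eq:D} is at least the third, and the second is at least the fourth.
\end{proof}

\section{Arbitrary Arrivals and Arbitrary Job Sizes}\label{sec:path}
In this section the rewards are exponential, the set of jobs is finite, and $R_\pi$ is the total reward. Write $[x]=1+q+\cdots+q^{x-1}$, with $[0]=0$.

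\begin{definition}[Discounted SRPT (DSRPT)]
Job $i$ with remaining size $x$ has index $\nu_i(x)=q^{x-a_i}/[x]$. DSRPT serves a job with the largest index.
\end{definition}

This is the ratio of \cite{Rothkopf} with weights $q^{-a_i}$. It is constant while a job waits and increases when the job is served. At time $t$ it equals $q^{-t}q^P/[x]$. If $\kappa\ge\ln2$, then $1\le[x]<1/q$, so DSRPT is SPST.

\begin{theorem}\label{thm:path}
Let $\varepsilon(\kappa)=q(1-q)\ln\frac1{1-q}$, so that $\varepsilon(\kappa)\sim\kappa\ln(1/\kappa)$ as $\kappa\to0$.
\begin{enumerate}[a)]
\item For every $\kappa>0$, every finite set of jobs and every schedule $\pi$, causal or not,
\[
R_{DSRPT}\ge R_\pi-\varepsilon(\kappa)\sum_iS_i .
\]
\item There is a constant $c>0$ with the following property. For all sufficiently small $\kappa$ and every causal discipline, there is a finite set of jobs on which its expected reward is at least $c\,\varepsilon(\kappa)\sum_iS_i$ below that of the best schedule.
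\end{enumerate}
\end{theorem}

Part b) is proved in the Appendix. For part a), we spread the reward of a job over its slots, as in the mean busy time relaxation \cite{Goemans}. We then integrate over levels of the index, in the spirit of \cite{WINE}.

\begin{proof}[Proof of Theorem \ref{thm:path}a)]
Fix a level $\theta>0$. Call a slot \emph{high} if the job that DSRPT serves in it has current index above $\theta$. Let $[u,u')$ be a maximal run of high slots. Every job present in slot $u-1$ had index at most $\theta$. So only the job served in that slot can have crossed the level by time $u$. Let $x$ be its remaining size at time $u$ if it did, and let $x=0$ otherwise.

The run consists of these $x$ units and all the work of the jobs with $\nu_i(S_i)>\theta$ that arrive in $[u,u')$. These jobs therefore have total size $u'-u-x$. Moreover, every job with $\nu_i(S_i)>\theta$ arrives during some run.

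Under any schedule, job $i$ earns
\[
q^{C_i-a_i}=\nu_i(S_i)\sum_{t=C_i-S_i}^{C_i-1}q^t\le\nu_i(S_i)\sum_{t:\ i\text{ is served}}q^t .
\]
The jobs that arrive during a run occupy distinct slots, none earlier than $u$. Hence
\begin{equation}\label{eq:upper}
R_\pi\le\int_0^\infty\sum_{\text{runs}}\ \sum_{t=u}^{u'-x-1}q^t\,d\theta .
\end{equation}

For DSRPT we have the identity
\begin{equation}\label{eq:identity}
R_{DSRPT}=\int_0^\infty\sum_{\text{runs}}\Big(\sum_{t=u}^{u'-1}q^t-q^u[x]\Big)d\theta
=\int_0^\infty\sum_{\text{runs}}q^x\sum_{t=u}^{u'-x-1}q^t\,d\theta .
\end{equation}
To verify the first equality, note that slot $t$ contributes $q^t$ times the index of the job served. If it completes job $i$, this is the reward $q^{t+1-a_i}$. Suppose instead that it reduces the remaining size from $x+1$ to $x\ge1$. Then the job crosses every level in $[\nu_i(x+1),\nu_i(x))$, and the subtracted terms total
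\[
q^{t+1}[x]\big(\nu_i(x)-\nu_i(x+1)\big)=q^t\nu_i(x+1).
\]
This cancels the contribution of the slot.

Now fix a busy slot $t$, and put $v=q^t\theta$ and $\alpha=q(1-q)$. Suppose that $t$ lies in a run with $x\ge1$. The job that crossed the level arrived by time $t-1$, so $v<q^{x+1}/[x]$. This gives $v<q^2$ and $1-q^x<\alpha/(v+\alpha)$. Slot $t$ thus contributes at most
\[
\int_0^{q^2}\frac{\alpha}{v+\alpha}\,dv=\varepsilon(\kappa)
\]
to the difference between \eqref{eq:upper} and \eqref{eq:identity}. There are $\sum_iS_i$ busy slots.
\end{proof}

\begin{remark}\label{rem:four}
SPST is not optimal on every arrival sequence, however large $\kappa$ is. Let four jobs of size $s\ge2$ arrive at times $0$, $s-1$, $2s-1$ and $2s$. Under SPST they wait $0$, $2s+1$, $0$ and $s-1$ slots. When served in the order $1,2,4,3$, they wait $0$, $1$, $s+1$ and $0$ slots, which is strictly better. Exact optimality therefore needs an assumption on the arrivals.
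\end{remark}

\section{Stochastic Arrivals}\label{sec:stoch}

\subsection{General arrival processes}
The assumption that we need is that a pause in the arrivals is never too unlikely.

\begin{theorem}\label{thm:general}
Let all sizes be at most $s\le\infty$. Let $1=p_0\ge p_1\ge\cdots$, with $p_n>0$ for $n<s$. Suppose that, given any arrival history, the next $n$ slots contain no arrival with probability at least $p_n$. If
\begin{equation}\label{eq:steep}
f(w)\ge\Big(1+\frac1{p_{\min(w,s)-1}}\Big)f(w+1)\qquad\text{for all }w\ge1,
\end{equation}
then SPST is optimal. Moreover, for every causal $\pi$ and every $T$,
\begin{equation}\label{eq:horizon}
\E R_\pi(T)\le\E R_{SPST}(T)+2\Lambda\sum_{w\ge1}f(w).
\end{equation}
\end{theorem}

The theorem requires neither stability nor independence. For example, take renewal arrivals with hazard rate at most $\lambda<1$ and independent sizes, so that $p_n=(1-\lambda)^n$ is allowed. SPST is then optimal for $e^{-\kappa W}$ if $e^\kappa\ge1+(1-\lambda)^{1-s}$. For the Gaussian reward $e^{-\kappa W^2}$, it is optimal for every size distribution, bounded or not, if $e^{3\kappa}\ge2$ and $e^{2\kappa}\ge1/(1-\lambda)$.

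\subsection{Sharp thresholds for Bernoulli arrivals}\label{sec:bern}
For the rest of this section the rewards are exponential. In each slot one job arrives with probability $\lambda$, independently. The sizes are i.i.d.\ copies of $S$, and the load is $\rho=\lambda\E S\in(0,1)$. Let $\psi(u)=1-\lambda+\lambda\E u^S$, and define $z,\beta\in(0,1)$ by
\[
z=q\,\psi(z),\qquad\beta=\psi(z)=z/q .
\]
The function $u/\psi(u)$ increases from $0$ to $1$ on $[0,1]$, since $\psi(u)-u\psi'(u)\ge1-\rho$. So $z$ is unique and increases with $q$.

\begin{theorem}\label{thm:threshold}
Suppose first that the largest possible size $s$ satisfies $2\le s<\infty$. Let $z^*$ be the unique root in $(0,1)$ of
\[
\psi(u)^s=u+u^2+\cdots+u^s,
\]
and let $\kappa^*=\ln\big(\psi(z^*)/z^*\big)$.
\begin{enumerate}[a)]
\item If $\kappa\ge\kappa^*$, then SPST is optimal.
\item If $\kappa<\kappa^*$ and $\Pr(1<S<s)>0$, then SPST is not optimal.
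\end{enumerate}
If instead $S$ is unbounded, then SPST is not optimal for any $\kappa$.
\end{theorem}

If $S\equiv1$, no job ever waits. Other equal sizes need a separate treatment, because SPST never reaches the state responsible for part b).

\begin{theorem}\label{thm:equal}
Let every job have size $s\ge2$. Then $\bar r_{SPST}=q^sr$, where
\[
r=\frac{1+\lambda\beta^{s-1}(z+z^2+\cdots+z^{s-1})}{1+\lambda(s-1)} .
\]
SPST is optimal if and only if both of the following hold:
\begin{align}
q(1-z^s)&\le r-z\beta^{s-1},\label{eq:I}\\
q^2(1-z^s)&\le\beta^{s-1}(1-z).\label{eq:II}
\end{align}
\end{theorem}

The next proposition is a consequence of Theorem \ref{thm:equal}. Its second part concerns the Bernoulli model simulated in \cite{Shree}.

\begin{proposition}\label{prop:load}
Let every job have size $s$.
\begin{enumerate}[a)]
\item Fix $\rho\in(0,1)$ and let $\lambda=\rho/s$. SPST is optimal for every $s\ge2$ if and only if
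\[
\kappa\ge\ln\big[(1+\rho)(1+e^{-\rho})\big].
\]
\item Let $\lambda=1/(s+1)$ and $\kappa=1$. SPST is optimal for $2\le s\le134$, and is suboptimal for all sufficiently large $s$.
\end{enumerate}
\end{proposition}

\subsection{Slowly decaying rewards}
For small $\kappa$ the informative quantity is the loss $1-\bar r_\pi$, which is the erasure probability in \cite{Qubits}. Let $\bar r^*$ be the best long-term average reward when all future arrivals are known. Theorem \ref{thm:path} has the following consequence.

\begin{proposition}\label{prop:slow}
For Bernoulli arrivals and any fixed size distribution with $\E S^3<\infty$,
\[
\lim_{\kappa\to0}\ \sup_{0<\rho<1}\ \frac{1-\bar r_{DSRPT}}{1-\bar r^*}=1 .
\]
\end{proposition}

For stable Bernoulli arrivals and bounded sizes, DSRPT is therefore exactly optimal for large $\kappa$ and asymptotically optimal for small $\kappa$. It uses neither the arrival rate nor the size distribution.

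\section{Proof of Theorems \ref{thm:general}, \ref{thm:threshold} and \ref{thm:equal}}\label{sec:proofs}
We first reduce optimality to an inequality about two jobs. Fix a horizon $T$. Call a job \emph{early} if it arrives before $T$, and \emph{late} otherwise. Let SPST$_T$ give late jobs priority over early jobs, and follow SPST among the early jobs. Keeping the late jobs as interruptions, rather than deleting them, is what makes the threshold sharp.

\begin{definition}[Critical deviation]
Suppose that no late job is present at time $t$, and that $A=(P,x)$ precedes all other jobs. Suppose that the server serves another job $B=(P',y)$ in slot $t$ and follows SPST$_T$ afterwards. This deviation is \emph{critical} if $P'>P$, $y\le x$, and $B$ either completes in slot $t$ or precedes $A$ at time $t+1$.
\end{definition}

Let $h_n$ be the least $m\ge0$ such that at most $m$ units of work arrive in slots $t+1,\ldots,t+n-1+m$. This is the value of $g_n$ when the pair yields to all later arrivals and to no other job. Proofs of the lemmas in this section are in the Appendix.

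\begin{lemma}\label{lem:reduce}
\leavevmode
\begin{enumerate}[a)]
\item In a critical deviation, $g_n\le h_n$ for all $n\le x+y$. Equality holds if all sizes are at most $P$.
\item Suppose that $\sum_wf(w)<\infty$, and that $\E D\ge0$ for every $T$ and every critical deviation, given the arrival history up to $t$. Then \eqref{eq:horizon} holds and SPST is optimal.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By \eqref{eq:steep}, $f(w+1)\le f(w)/2$, so $f$ is summable. In a critical deviation, \eqref{eq:D} gives
\[
D\ge\big[f(P+g_x)-f(P+1+g_x)\big]-f(P+1).
\]
The bracket is nonnegative. If no job arrives in the next $x-1$ slots, then $g_x=0$ by Lemma \ref{lem:reduce}a). Since $x\le\min(P,s)$, this has probability at least $p=p_{\min(P,s)-1}$. Hence
\[
\E D\ge pf(P)-(1+p)f(P+1)\ge0,
\]
and Lemma \ref{lem:reduce}b) applies.
\end{proof}

From now on we use the model of Section \ref{sec:bern}. Let $X$ be the work that arrives in a slot. Then $n-1+h_n$ is the time that a random walk with steps $X-1$ takes to descend $n-1$ levels. The successive descent times are i.i.d. By conditioning on the first step, their generating function at $q$ solves $z=q\psi(z)$. Therefore $\E q^{h_n}=\beta^{n-1}$. Whenever $g_n=h_n$ for all $n$, \eqref{eq:Dexp} gives
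\begin{equation}\label{eq:ED}
q^{-P}\E D=\beta^{x-1}(1-z^y)-q^{P'-P}\beta^{y-1}(1-z^x).
\end{equation}

\begin{lemma}\label{lem:root}
The root $z^*$ exists and is unique, and $\kappa\ge\kappa^*$ is equivalent to
\begin{equation}\label{eq:C}
\beta^{s-1}(1-z)\ge q(1-z^s).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
a) Consider a critical deviation. If $x=s$, then $P\ge s$, so \eqref{eq:ED} applies. Its right side is smallest when $y=1$ and $P'=P+1$, and is then nonnegative by \eqref{eq:C}.

If $x<s$, put $c=q-q^{s+1}$. Then $0\le q^y-q^{x+1}\le c$ and $G\ge g_x$. So \eqref{eq:Dexp} gives
\[
q^{-P}D\ge q^{g_x}-q-(q^y-q^{x+1})q^G\ge(1-c)q^{g_x}-q ,
\]
and hence $q^{-P}\E D\ge(1-c)\beta^{s-2}-q$. Condition \eqref{eq:C} can be rewritten as $q\le\beta^{s-1}(1-\beta c)$. It implies $c\le\beta(1-\beta c)$, so $c\le\beta/(1+\beta^2)\le1/2$. Therefore
\[
(1-c)-\beta(1-\beta c)=(1-\beta)\big(1-c(1+\beta)\big)\ge0 ,
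\]
and again $\E D\ge0$. Lemma \ref{lem:reduce}b) completes this part.

b) Let $m$ be a possible size with $1<m<s$. With positive probability, a busy period begins with jobs of sizes $s,m,s$ at relative times $0,s-1,s$, and has no other arrival up to time $s+m-1$. At that time SPST holds exactly two jobs,
\[
A=(s+m-1,\,s)\quad\text{and}\quad B=(s+m,\,1).
\]
All later arrivals precede both, so $g_n=h_n$ for all $n$. By \eqref{eq:ED} and Lemma \ref{lem:root}, $\E D<0$. Promoting $B$ on this event strictly increases the expected reward of a busy period. By the renewal reward theorem, SPST is not optimal.

If $S$ is unbounded, use the same event with a fixed possible size $m\ge2$ and a large possible size $n$ in place of $s$. Then \eqref{eq:Dexp} gives $q^{-P}D\le q^{g_n}-q$. Here $g_n$ is at least the number of jobs of size $m$ that arrive in the next $n-1$ slots. So $\E q^{g_n}\to0$, and $\E D<0$ for large $n$.
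\end{proof}

For Theorem \ref{thm:equal} we solve the average reward optimality inequality explicitly. Describe a job by $\langle d,x\rangle$, where its \emph{delay} $d=P-s$ is the number of slots it has waited. Divide all rewards by $q^s$, so that a job earns $q^d$ on completion. A job $\langle0,s\rangle$ is \emph{fresh}, and a job $\langle0,x\rangle$ with $x<s$ is \emph{running}. There is at most one of each.

Call a work conserving discipline \emph{admissible} if it never serves a fresh job while a running job is present. By Lemma \ref{lem:exchange}, promoting the running job over the fresh one never loses reward. Doing so at times $0,1,\ldots$ in turn makes any work conserving causal discipline admissible, without lowering the reward of any busy period.

For a set $\sigma$ of jobs, define
\[
L(\sigma)=\max\sum_{i\in\sigma}q^{d_i}\beta^{x_i-1}z^{u_i},\qquad
I(d,x)=\frac{q^d\beta^{x-1}}{1-z^x}.
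\]
The maximum is over orderings of $\sigma$, and $u_i$ is the remaining work ahead of job $i$. The sum is the expected reward of $\sigma$ when it yields to all later arrivals. An adjacent interchange shows that decreasing order of $I$ attains the maximum. Such use of busy period transforms in an index goes back to \cite{Harrison}. Also define
\[
c_m=1+\lambda\beta^{s-1}\sum_{k=1}^{m-1}z^k-\lambda r(m-1),\qquad1\le m\le s,
\]
so that $c_1=1$ and $c_s=r$.

\begin{lemma}\label{lem:L}
\leavevmode
\begin{enumerate}[a)]
\item Let $\sigma^i$ be the set obtained from $\sigma$ by serving job $i$ for one slot. Then
\[
q^{d_i}\mathbf 1\{x_i=1\}+\beta L(\sigma^i)\le L(\sigma),
\]
with equality if job $i$ has the largest value of $I$.
\item $c_m\ge\beta^{m-1}$ for $1\le m\le s$.
\end{enumerate}
\end{lemma}

\begin{definition}[Urgent job]
A job $\langle d,x\rangle$ is urgent if $d\ge1$ and $I(d,x)>I(0,s)$.
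\end{definition}

\begin{lemma}\label{lem:urgent}
Assume \eqref{eq:II}. Under an admissible discipline, at most one job is urgent at any time. If there is one, its delay is $1$ and no job is running.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:equal}]
\emph{The reward of SPST.} An arrival that finds no running job is served without interruption and earns $1$. For each $k=1,\ldots,s-1$, with probability $\lambda$ another job arrives when it has $k$ units left. That job yields to these $k$ units and to all later arrivals, and to nothing else. Its expected reward is $q^k\E q^{h_{k+s}}=z^k\beta^{s-1}$. The average reward per job is therefore $r$.

\emph{Sufficiency.} Let $\sigma$ be the set of jobs present in a slot, including any new arrival. If no job has zero delay, put $H(\sigma)=L(\sigma)$. Otherwise let $A=\langle0,m\rangle$ be the zero-delay job with the least remaining size, and put
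\[
H(\sigma)=c_m+z^mL(\sigma\setminus A).
\]
The function $H$ is bounded, since $0\le L\le1/(1-z)$. Let $Q$ be the reward earned in the slot plus the expected value of $H$ in the next slot. We show that, under an admissible discipline,
\begin{equation}\label{eq:bellman}
Q\le\lambda r+H(\sigma).
\end{equation}

If the set $\sigma'$ left at the end of the slot has no zero-delay job, the expected next value of $H$ is
\begin{equation}\label{eq:next}
(1-\lambda)L(\sigma')+\lambda\big(r+z^sL(\sigma')\big)=\lambda r+\beta L(\sigma').
\end{equation}
In particular, \eqref{eq:bellman} is an equality when $\sigma$ is empty. There are two other cases.

\emph{Case 1: $A$ is served.} Put $L_0=L(\sigma\setminus A)$. After the slot, the value of $L$ for the other jobs is $qL_0$. If $m=1$, then \eqref{eq:next} gives $Q=1+\lambda r+zL_0=\lambda r+H(\sigma)$. If $m\ge2$, then $A$ is running in the next slot. By Lemma \ref{lem:urgent}, a new arrival then has the largest $I$ among the other jobs. Hence
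\[
Q=c_{m-1}+z^{m-1}\big[(1-\lambda)qL_0+\lambda(\beta^{s-1}+z^sqL_0)\big]=\lambda r+c_m+z^mL_0 .
\]
So \eqref{eq:bellman} is again an equality.

\emph{Case 2: a job with positive delay is served.} By \eqref{eq:next} and Lemma \ref{lem:L}a), $Q\le\lambda r+L(\sigma)$. It remains to show that $L(\sigma)\le H(\sigma)$ when $A$ exists. If no job is urgent, then $A$ has the largest $I$, and $H(\sigma)-L(\sigma)=c_m-\beta^{m-1}\ge0$. Otherwise, by Lemma \ref{lem:urgent}, $A$ is fresh and there is exactly one urgent job $\langle1,y\rangle$. These two come first in the optimal ordering, and
\[
H(\sigma)-L(\sigma)=r-z^y\beta^{s-1}-q\beta^{y-1}(1-z^s).
\]
This is smallest at $y=1$, where it is nonnegative by \eqref{eq:I}.

Taking expectations in \eqref{eq:bellman} and summing bounds the expected reward earned in the first $T$ slots by $\lambda rT+O(1)$. The jobs left at time $T$ earn at most $O(1)$, since their arrival times are distinct. Thus no causal discipline earns more than $r$ per job.

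\emph{Necessity.} Suppose that \eqref{eq:II} fails. With positive probability, a busy period begins with the four arrivals of Remark \ref{rem:four} and has no other up to relative time $3s-1$. SPST then holds just the jobs $\langle s-1,s\rangle$ and $\langle s+1,1\rangle$, and all later arrivals precede both. Formula \eqref{eq:ED} with $x=s$, $y=1$ and $P'=P+2$ gives $\E D<0$. So promoting the second job improves on SPST.

Suppose that \eqref{eq:II} holds and \eqref{eq:I} fails. Consider the admissible discipline that serves $A$ if it exists, and otherwise a job with the largest $I$, with one exception: in the state $\sigma_0=\{\langle0,s\rangle,\langle1,1\rangle\}$ it serves $\langle1,1\rangle$. Outside $\sigma_0$, the calculations above give equality in \eqref{eq:bellman} without using \eqref{eq:I}. At $\sigma_0$,
\[
Q-\lambda r-H(\sigma_0)=q+z\beta^{s-1}-r-qz^s>0 .
\]
A busy period that begins with arrivals at $0$, $s-1$ and $2s-1$ visits $\sigma_0$. This state therefore occurs in a positive fraction of the slots, and the discipline earns more than $r$ per job.
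\end{proof}

\section{Conclusion}
SPST is not optimal on every arrival sequence. It is optimal in the long run once the reward decays fast enough relative to the chance of a pause in the arrivals. For exponential rewards and stable Bernoulli arrivals we found the exact range, except for sizes with support $\{1,s\}$. For slow exponential decay, its extension DSRPT has the best possible order of worst-case loss. We have not identified an exactly optimal discipline outside the range where SPST is optimal. Our exact results also leave out arrival processes in which a pause can be impossible, such as the two-point model of \cite{Shree}.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:reduce}}
a) All jobs other than $B$ wait in slot $t$, so $A$ still precedes them at time $t+1$. Also, $B$ completes before $A$. Until the pair completes, the server therefore works only on the pair and on jobs that arrive after $t$. The latter bring at most $h_n$ units of work up to slot $t+n-1+h_n$. The pair has received at least $n$ slots by then, so $g_n\le h_n$.

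If all sizes are at most $P$, then from time $t+1$ both jobs have predicted sojourn times above every possible size. Every later arrival is then served ahead of both, so $g_n=h_n$.

b) Consider the auxiliary problem in which only early jobs earn rewards, and a late job must be served whenever one is present. A \emph{decision point} consists of a time $t$, an arrival history up to $t$ of positive probability, and remaining sizes for which some early job and no late job is present. Its \emph{rank} is the pair
\[
\big(\max(T-t,0),\ \text{remaining work of the early jobs present}\big),
\]
ordered lexicographically. This is a well-ordering. After a job is served, the next decision point, if any, has smaller rank.

We show by induction on the rank that SPST$_T$ maximizes the expected future reward from every decision point, among work conserving causal disciplines. By the induction hypothesis, a best discipline that starts by serving job $B$ continues with SPST$_T$. Call it $\pi_B$. Let $A\ne B$ be the job that precedes all others. Promoting $A$ in $\pi_B$ gives a discipline that starts with $A$, and so is no better than $\pi_A=\mathrm{SPST}_T$. It is thus enough to show that this promotion does not lower the expected reward.

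If $B$ is unfinished at time $t+1$ and $A$ precedes it, the last slot of the pair belongs to $B$. Nothing is lost, by Lemma \ref{lem:exchange}. Otherwise the gain is $D$. Since $P'\ge P$, there are three cases.
\begin{enumerate}[(i)]
\item If $P'=P$, then $x\le y$, and $D\ge0$ by Lemma \ref{lem:exchange}.
\item If $P'>P$ and $y>x$, then $B$ is unfinished and $(P',y-1)$ precedes $(P+1,x)$. This forces $P'=P+1$ and $y=x+1$. Hence $D=f(P+g_x)-f(P+1+g_y)\ge0$.
\item If $P'>P$ and $y\le x$, the deviation is critical, and $\E D\ge0$ by assumption.
\end{enumerate}
This completes the induction.

Finally, take any work conserving causal discipline and switch it to SPST$_T$ at time $T$. The result is feasible for the auxiliary problem. Only jobs unfinished at time $T$ are affected, so $\E R_\pi(T)$ changes by at most
\[
\E\sum_{i:\,a_i<T}f(T+1-a_i)\le\Lambda\sum_{w\ge1}f(w).
\]
The same switch turns SPST into SPST$_T$. This proves \eqref{eq:horizon}, and optimality follows on dividing by $\E\mathcal A(T)$.\qed

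\subsection{Proof of Lemma \ref{lem:root}}
Let $\phi(u)=(u+\cdots+u^s)^{1/s}$. Since $q=z/\beta$, condition \eqref{eq:C} says that $\psi(z)\ge\phi(z)$, or equivalently
\[
\frac{1-\psi(z)}{1-z}\le\frac{1-\phi(z)}{1-z}.
\]
The left side is non-decreasing in $z$, because $\psi$ is convex. The right side is strictly decreasing provided that $\phi(z)+(1-z)\phi'(z)>1$. Now $\phi'(z)\ge\phi(z)/(sz)$, so Bernoulli's inequality gives
\[
\big(\phi(z)+(1-z)\phi'(z)\big)^s\ge\phi(z)^s\Big(1+\frac{1-z}z\Big)=1+z+\cdots+z^{s-1}>1 .
\]
The condition holds near $z=0$ and fails near $z=1$. Hence the root is unique, and \eqref{eq:C} holds exactly when $z\le z^*$. This is the same as $\kappa\ge\kappa^*$.\qed

\subsection{Proof of Lemma \ref{lem:L}}
a) Take an optimal ordering of $\sigma^i$ and use it for $\sigma$, placing job $i$ first if $x_i=1$. Each job behind $i$ contributes exactly $\beta$ times its term in $L(\sigma^i)$, and each job ahead of $i$ contributes at least that much. Job $i$ contributes $\beta$ times its term if $x_i>1$, and $q^{d_i}$ if $x_i=1$. This gives the inequality. If job $i$ has the largest $I$, it can be placed first in optimal orderings of both sets, with the other jobs in the same order. Then equality holds.

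b) The sequence $c_m-\beta^{m-1}$ is concave and vanishes at $m=1$. So it is enough to show that $r\ge\beta^{s-1}$, which is equivalent to
\[
\beta^{1-s}\ge1+\lambda\sum_{k=1}^{s-1}(1-z^k).
\]
Since $\beta=1-\lambda(1-z^s)$, the left side is at least $1+\lambda(s-1)(1-z^s)$, as required.\qed

\subsection{Proof of Lemma \ref{lem:urgent}}
The function $I$ decreases in both arguments, and \eqref{eq:II} says that $I(2,1)\le I(0,s)$. So an urgent job has $d=1$ and $x\le s-1$.

If $s\ge3$, it even has $x\le s-2$. To see this, put $n_k=1+z+\cdots+z^{k-1}$. Then \eqref{eq:II} gives $q^2n_s\le\beta^2$, while $n_s=1+zn_{s-1}\le n_{s-1}^2$. Hence $qn_s\le\beta n_{s-1}$, which says that $I(1,s-1)\le I(0,s)$.

Suppose that two jobs are urgent. Each has waited exactly once, so they have shared at most two slots. The younger one has then been served at most once, which forces $s=2$. But then both are in state $\langle1,1\rangle$ and arrived in the same slot, which is impossible.

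Suppose that job $A$ is running and job $B$ is urgent at time $t$. Then $A$ was served in slot $t-1$, so $B$ had zero delay at time $t-1$. Since $B$ had already been started, it was running then, and so $A$ was fresh. This contradicts admissibility.\qed

\subsection{Proof of Proposition \ref{prop:load}}
Condition \eqref{eq:I} reads $q(1+\beta^s-z^s)\le r$. We have $r\ge1/(1+\lambda(s-1))$ and $\beta^s\le(1-\lambda)^s+\rho z^s$. So \eqref{eq:I} holds if
\begin{equation}\label{eq:Isuff}
e^\kappa\ge\big(1+\lambda(s-1)\big)\big(1+(1-\lambda)^s\big).
\end{equation}
Next, $z\le q$, and $\lambda<1/s$ gives $\beta^{s-1}\ge(1-\lambda)^{s-1}\ge e^{-\lambda(s-1)/(1-\lambda)}\ge e^{-\rho}$. So \eqref{eq:II} holds if
\begin{equation}\label{eq:IIsuff}
e^\kappa(e^\kappa-1)\ge e^\rho .
\end{equation}

a) Let $K=(1+\rho)(1+e^{-\rho})$ and suppose that $e^\kappa\ge K$. Then \eqref{eq:Isuff} holds. If $\rho\le\ln2$, then \eqref{eq:IIsuff} follows from $K\ge(1+\rho)(2-\rho)\ge2$. If $\rho>\ln2$, it follows from $K>2.3$.

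Conversely, fix $\kappa$ and let $s\to\infty$ with $\lambda s\to\rho$. Then $z^s\to0$, $\beta^s\to e^{-\rho}$ and $r\to1/(1+\rho)$. So \eqref{eq:I} fails for large $s$ if $e^\kappa<K$.

b) Condition \eqref{eq:IIsuff} holds for $\kappa=1$. By the standard bound $(1+1/s)^{-s}\le e^{-1}(1+\frac1{2s})$, condition \eqref{eq:Isuff} holds if
\[
\frac12+\frac1{2s}\ge e^{-1}+e^{-2}\Big(1+\frac1{2s}\Big).
\]
This is true for $s\le(1-e^{-2})/(2e^{-1}+2e^{-2}-1)=134.4\ldots$. The limit computed in part a) is also valid when $\lambda s\to1$. Since $e<2+2/e$, condition \eqref{eq:I} fails for large $s$.\qed

\subsection{Proof of Theorem \ref{thm:path}b)}
We construct a random set of jobs. For small $\kappa$, put
\[
N=\Big\lfloor\tfrac14\ln\tfrac1\kappa\Big\rfloor,\qquad\omega=1+\frac1{2N},\qquad\Delta=\Big\lceil\frac{\ln\omega}\kappa\Big\rceil,\qquad u_k=2N4^{N-k}.
\]
For $1\le k\le N$, \emph{group} $k$ has $N$ short jobs of size $u_k$ and $N$ long jobs of size $\omega u_k$. The total size $M$ of all the groups is at most $2N^24^N$. So $N^2\kappa M\to0$, and $M<\Delta$ for small $\kappa$. The short jobs of group $k$ arrive at time $(k-1)\Delta+M$, and the long jobs at time $k\Delta$.

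\emph{Window} $k$ starts at time $k\Delta$. Its length $\ell_k$ is $Nu_k$ or $N\omega u_k=Nu_k+u_k/2$, chosen by an independent fair coin. A job of size one arrives in every slot before $(N+1)\Delta$ that lies outside the windows. The total work is at most $(N+1)\Delta+M\le1/\kappa$.

By conditioning on its randomness, we may take the discipline to be deterministic. We may also assume that it is work conserving and serves each unit job on arrival. Indeed, for $A=(1,1)$ and any $B$, formula \eqref{eq:Dexp} gives $q^{-1}D\ge q^{1+G}-q^{y+G}\ge0$, so Lemma \ref{lem:exchange} applies. The groups are then served only in the windows and in the $M$ slots starting at $(N+1)\Delta$, which we call window $N+1$. Group $k$ is not served before window $k$.

Put $\theta_k=\omega^{k-1}/u_k$, and give each job of group $k$ the weight $\theta_k$ times its size. A job of weight $w$ that completes in window $m$ earns $w\omega^{-m}+O(\kappa M)$. Let $F_m$ be the weight completed by the end of window $m$. Up to a term that does not depend on the schedule, the total reward is
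\begin{equation}\label{eq:F}
\sum_{m=1}^N(\omega^{-m}-\omega^{-m-1})F_m+o(1).
\end{equation}
A schedule that knows the coins can fill window $k$ exactly, with either the short or the long jobs of group $k$. It achieves $F_m^*=\sum_{k\le m}\theta_k\ell_k$.

For the causal discipline, call a slot of window $k$ \emph{foreign} if it serves an earlier group. Define the \emph{defect} of a job of group $k$ as the smaller of its received and remaining service at the end of window $k$. Let $Z_k$ be the number of foreign slots in window $k$ plus the total defect of group $k$. We claim that
\begin{equation}\label{eq:defect}
F_m^*-F_m\ge\frac12\sum_{k\le m}\theta_kZ_k .
\end{equation}
A slot of window $k\le m$ that serves a job of group $j$ contributes $\theta_k-\theta_j$ to the left side if that job completes by window $m$, and $\theta_k$ otherwise. For $j<k$ we have $\theta_k\ge4\theta_j$. So a foreign slot contributes at least $\theta_k/2$, plus a surplus of $\theta_j$. Now take a job of group $k\le m$. If it is unfinished after window $m$, each of its slots in window $k$ contributes $\theta_k$. If it is finished, each unit that remained after window $k$ was served in a foreign slot with surplus $\theta_k$. Either way we collect at least $\theta_k$ times its defect, which proves \eqref{eq:defect}.

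Next, fix the first $k-1$ coins. The discipline acts identically in the first $Nu_k$ slots of window $k$ under both outcomes of coin $k$. Suppose that a job of group $k$ has size $S$ and receives $b$ of these slots. Suppose that it receives $\delta$ of the $u_k/2$ extra slots in the longer window. Since $\delta\le S/2$, its two defects sum to
\[
\min(b,S-b)+\min(b+\delta,S-b-\delta)\ge\delta .
\]
The extra slots not given to group $k$ are foreign. So the two values of $Z_k$ sum to at least $u_k/2$, and $\E Z_k\ge u_k/4$.

Since $\theta_ku_k\ge1$, \eqref{eq:defect} gives $\E[F_m^*-F_m]\ge m/8$. Each coefficient in \eqref{eq:F} is at least $1/(2eN)$. The expected shortfall is therefore at least $N/(32e)-o(1)$, and some outcome of the coins attains this. As the total work is at most $1/\kappa$, the claim follows.\qed

\subsection{Proof of Proposition \ref{prop:slow}}
The case $S\equiv1$ is trivial, so assume $\E S>1$. Constants below depend only on the size distribution. Consider a busy period of duration $\tau$. Let $\mathcal L$ and $\mathcal L^*$ be its total loss $\sum_i(1-q^{W_i})$ under DSRPT and under the best schedule. The ratio to be bounded is $\E\mathcal L/\E\mathcal L^*$. By Theorem \ref{thm:path}a), $\mathcal L-\mathcal L^*\le\varepsilon(\kappa)\tau$.

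\emph{Case 1: $1-\rho\ge\kappa^{1/10}$.} Put $b=\kappa^{-1/3}$, and suppose that $\tau\le b$. For two jobs with remaining sizes $x<x'$ and for small $\kappa$,
\[
\frac{\nu_i(x)}{\nu_j(x')}\ge q^b\,\frac{x'}x\ge q^b\Big(1+\frac1b\Big)>1 .
\]
So DSRPT is SRPT in this busy period, and minimizes $\sum_iW_i$ \cite{Schrage}. Since $\kappa Wq^b\le1-q^W\le\kappa W$ for $W\le b$, we get $\mathcal L\le q^{-b}\mathcal L^*$, and $q^{-b}\to1$.

The duration $\tau$ is the time that the walk with steps $X-1$ takes to descend from $S$ to $0$. By Wald's identities,
\[
\E\tau^2=\frac{\E S^2}{(1-\rho)^2}+\frac{\E S\,\operatorname{Var}X}{(1-\rho)^3}=O(\kappa^{-3/10}).
\]
Busy periods with $\tau>b$ thus add at most $\varepsilon(\kappa)\E\tau^2/b=o(\kappa)$ to $\E[\mathcal L-\mathcal L^*]$. This is negligible, because $\mathcal L^*\ge1-q$.

\emph{Case 2: $1-\rho<\kappa^{1/10}$.} Put $n=\lceil\kappa^{-1/10}\rceil$. The work arriving in $n$ consecutive slots has mean at least $n-2$ and variance of order $n$. By the Berry--Esseen theorem, it exceeds $n+\sqrt n$ with probability bounded away from zero. The probability that one of these jobs is larger than $n^{2/5}$ is at most $n^{-1/5}\E S^3$, which tends to zero.

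So, with probability bounded away from zero, every schedule ends these slots with at least $n^{1/10}$ jobs of age at most $n$. The loss of a job is the sum of $(1-q)q^{t-a_i}$ over the slots $t$ in which it is present. Every schedule therefore has expected loss per slot at least a constant times $(1-q)q^nn^{1/10}$, which is of order $\kappa^{99/100}$. The excess loss of DSRPT is at most $\varepsilon(\kappa)=o(\kappa^{99/100})$ per slot.

Both estimates are uniform in $\rho$.\qed

\end{document}
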